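# A note on the fronts that admit efficient ϵ-indicator subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two objectives, the ϵ-indicator subset selection problem is solvable in polynomial time because its covering matrices have the consecutive ones property. Vaz et al. [1] showed, with three points, that this property fails for three objectives. In this note, we ask on which Pareto fronts the problem nevertheless remains tractable. We consider a fixed bounded piecewise linear front with rational vertices and any number of objectives. The population lies on the front and the reference set is arbitrary. We prove a dichotomy: the problem is polynomial if a geometric parameter of the front, its *width*, is finite, and NP-hard under Turing reductions otherwise. Every such front of dimension at least two is hard, whereas unions of segments fall on both sides. For instance, if the three points of Vaz et al. are joined by segments to a rational point $p\in(1,2)^3$, the problem is polynomial for $p^1=p^2$ and NP-hard for $p^1\ne p^2$.

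*Keywords:* Multiobjective optimization, subset selection, ϵ-indicator, complexity dichotomy

## 1. Introduction

Heuristics for multiobjective optimization often have to reduce a population of $n$ nondominated points to $k$ representatives. In ϵ-indicator subset selection, these are chosen to approximate a reference set of $m$ points within the smallest possible factor. Ponte et al. [2] solve the biobjective case by a binary search over set covering problems. Vaz et al. [1] prove that the matrices of these problems have the *consecutive ones property* (C1P), and Bringmann et al. [3] reduce the running time to $O(n\log n+m\log m)$.

For three objectives, Vaz et al. [1] give three points for which C1P fails. Koltun and Papadimitriou [4] show that the covering problem is NP-hard when the points can be placed freely. However, the points of interest lie on the Pareto front of the underlying problem, which may be only a curve even if there are many objectives. It is therefore natural to ask which fronts make the selection easy.

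We are not aware of an earlier classification of this kind. Emmerich [5] gives a polynomial algorithm for a different indicator on a single coordinatewise monotone chain, a case in which C1P still holds. The closest result in spirit is due to de Berg et al. [6], who classify the dominating set problem for translates of a fixed pattern on a line. In their setting, an interval in the pattern permits dynamic programming, and a point pattern with an irrational distance ratio hides a planar grid in the line. Both phenomena have counterparts below.

This note classifies all bounded rational piecewise linear fronts, for arbitrary reference sets. The boundary between polynomial and NP-hard fronts is given neither by C1P nor by the dimension of the front, and it already separates fronts made of three segments in $\mathbb R^3$.

## 2. Notation and main result

All objectives are maximized. For $p,q\in\mathbb R^d$, we say that $p$ *covers* $q$, or $p\succeq q$, if $p^\ell\ge q^\ell$ for $\ell=1,\dots,d$. If also $p\ne q$, then $p$ *dominates* $q$. The *meet* $p\wedge q$ is the coordinatewise minimum. For finite sets $A,B\subset\mathbb R^d_{>0}$, let

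$$I_\epsilon(A,B)=\max_{b\in B}\ \min_{a\in A}\ \max_{\ell}\ b^\ell/a^\ell .$$

A *front* is a set $F\subset\mathbb R^d_{>0}$ of mutually nondominated points that is a finite union of relatively open polytopes with rational vertices, single points included. An example is the nondominated set of a multiobjective linear or mixed-integer linear program with rational data, bounded feasible set and positive objective values.

For a fixed front $F$, an instance of problem $\mathrm{SS}(F)$ consists of a set $A\subset F$ of $n$ rational points, a set $B\subset\mathbb R^d_{>0}$ of $m$ rational points and a positive integer $k\le n$. The goal is to find $A'\subseteq A$ with $|A'|=k$ that minimizes $I_\epsilon(A',B)$.

The *covering problem* asks whether $k$ points of $A$ suffice to cover every point of a finite rational set $Q\subset\mathbb R^d_{>0}$. The *row* of $q\in Q$ is the set of points of $A$ that cover $q$.

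The two problems are polynomially equivalent. Indeed, $I_\epsilon(A',B)\le\epsilon$ if and only if $A'$ covers $B/\epsilon$, so a binary search over the $mn$ candidate values of $\epsilon$ solves $\mathrm{SS}(F)$ [1, 2]. Conversely, given $Q$, discard its dominated points and take $B=\epsilon Q$. For large $\epsilon$, no point of $A$ dominates a point of $B$, as is assumed in [1].

A *band of width $L$* is a sequence of injective affine maps $\sigma_1,\dots,\sigma_L:[0,1]\to F$ with pairwise disjoint images, called *tracks*, that has the following property:

> For all $i<L$ and $\tau\in[0,1]$, the only points of the $L$ tracks that cover $\sigma_i(\tau)\wedge\sigma_{i+1}(\tau)$ are $\sigma_i(\tau)$ and $\sigma_{i+1}(\tau)$.

This condition is a continuous analogue of adjacency in the Scarf complex [7]. The *width* $w(F)$ is the supremum of the widths of the bands in $F$, and is zero if $F$ is finite.

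**Theorem 2.1.** *Let $F$ be a fixed front. If $w(F)<\infty$, then $\mathrm{SS}(F)$ is solvable in polynomial time, with an exponent that depends on $F$. If $w(F)=\infty$, then $\mathrm{SS}(F)$ is NP-hard under polynomial-time Turing reductions.*

The two statements are proved in Sections 4 and 5. We will often *restrict* all the maps $\sigma_i$ to a common subinterval and rescale it to $[0,1]$. This has two uses.

First, bands can be recognized locally. Let $\sigma_1,\dots,\sigma_L$ be nonconstant affine maps from an interval around $0$ into $F$, with distinct points $\sigma_i(0)$. Suppose that, for every $i<L$:

- (a) for all $\tau$, no other point in the images of $\sigma_i$ and $\sigma_{i+1}$ covers $\sigma_i(\tau)\wedge\sigma_{i+1}(\tau)$;
- (b) for $r\notin\{i,i+1\}$, the point $\sigma_r(0)$ does not cover $\sigma_i(0)\wedge\sigma_{i+1}(0)$.

Since not covering is an open condition, a restriction of these maps is a band.

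Second, call a band *tidy* if, for every objective $\ell$, any two functions $\sigma_i^\ell$ and $\sigma_r^\ell$ are identical or have disjoint ranges. Every band has a tidy restriction, since distinct affine functions agree in at most one point. For rational data, both restrictions can be computed in polynomial time, because they only have to preserve polynomially many strict linear inequalities.

## 3. Bands and chains

In the following, we identify two cases in which wide bands are easy to construct. In the remaining case, we give bands a short description.

**Proposition 3.1.** *If $\dim F\ge2$, then a band of any width $L$ can be computed in time polynomial in $L$.*

*Proof.* The front contains a relatively open rational polygon. Let $p$ be a rational point of it and $\Pi$ its plane of directions. By nondominance, every nonzero vector of $\Pi$ has a positive and a negative coordinate. Choose a rational basis $v,u_0$ of $\Pi$ such that $v^\ell\neq0$ unless coordinate $\ell$ vanishes on $\Pi$.

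Let $I_+$ and $I_-$ be the convex hulls of the ratios $u_0^\ell/v^\ell$ with $v^\ell>0$ and $v^\ell<0$, respectively. If a number $s$ strictly separated them, all nonzero coordinates of $u_0-sv$ would have the same sign. Hence there is a rational $s\in I_+\cap I_-$. Put $u=u_0-sv$. Then $v$ takes both signs on the coordinates with $u^\ell\ge0$, and also on those with $u^\ell\le0$.

For a small rational $\delta>0$, let $\sigma_i(\tau)=p+\delta(iu/L+\tau v)$. The meet $\sigma_i(\tau)\wedge\sigma_{i+1}(\tau)$ agrees with $\sigma_i(\tau)$ where $u^\ell\ge0$ and with $\sigma_{i+1}(\tau)$ where $u^\ell\le0$. This gives (a). Condition (b) holds because $u$ has coordinates of both signs. □

Assume now that $\dim F\le1$. Partition $F$ into finitely many rational points and open segments, and call their closures *pieces*. By rational affine maps, we identify the pieces with pairwise disjoint closed intervals of the real line, whose union is denoted by $\Omega$. Each point of $F$ is identified with its copy in the part that contains it. Distinct interior points of $\Omega$ are distinct points of $F$.

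The *trace* of $q\in\mathbb R^d$ on a piece is the set of points of that piece that cover $q$. It is a closed interval, possibly empty. For pieces $e\ne e'$, let $K_{ee'}$ be the set of maximal elements of $\{x\wedge y:x\in e,\ y\in e'\}$, and let $K$ be the union of these sets. By compactness, every such meet is covered by an element of $K_{ee'}$. By Fourier–Motzkin elimination, $K$ is a finite union of relatively open rational polytopes, and the endpoints of the traces are piecewise affine in $q$.

**Proposition 3.2.** *If $\dim K\ge2$, then a band of any width $L$ can be computed in time polynomial in $L$.*

*Proof.* The meet is piecewise affine on $e\times e'$. Hence, for some $e,e'$, there is a nondegenerate rational rectangle $I\times J$ in the interior of $e\times e'$ on which the meet is injective and has values in $K_{ee'}$.

Let $x,x'\in I$ and $y\in J$. If $x'\succeq x\wedge y$, then $x'\wedge y\succeq x\wedge y$, so $x'=x$ by maximality and injectivity. The same holds with $I$ and $J$ exchanged. Therefore, any $L$ disjoint subintervals taken alternately from $I$ and $J$ form a band. □

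Assume finally that $\dim K\le1$. Split $K$ into rational points and open segments so that, along each segment, each trace is always empty or has affine endpoints. Parametrize each segment affinely over $(0,2)$, in both directions, and keep the parameters in $(0,1]$. Together with constant maps for the points, this gives finitely many *families* $q(\tau)$, $0<\tau\le1$, whose values exhaust $K$. A family together with a value of $\tau$ is a *member*.

Every nonempty trace of a family has an affine midpoint $\mu(\tau)$. Its length is affine and nonnegative on $(0,2)$, so it is either identically zero or at least a positive constant times $\tau$ on $(0,1]$. A trace is *moving* if it is a single point and $\mu$ is not constant. Moving traces lie in the interior of $\Omega$.

A *chain of length $L$* consists of distinct points $x_1,\dots,x_L$ and members $q_1,\dots,q_{L-1}$ such that $x_i$ and $x_{i+1}$ are moving traces of $q_i$, and no other $x_r$ covers $q_i$. Its *type* is the list of the families and traces used.

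**Proposition 3.3.** *For $L\ge2$, there is a band of width $L$ if and only if there is a chain of length $L$. In that case, some chain has an encoding of $O(L)$ bits. Such an encoding can be verified in polynomial time and $O(L)$ space, and converted into a band in polynomial time.*

*Proof.* For a fixed type, $x_1$ determines the parameter of $q_1$, then $x_2$, and so on, as nonconstant affine functions of $x_1$. Given a chain, vary $x_1$ slightly. Since $x_i\wedge x_{i+1}\succeq q_i$, the resulting maps satisfy (a) and (b), and we obtain a band.

Conversely, restrict a band so that each track lies in the interior of one piece. Let $0<\tau<1$ and $q_i=\sigma_i(\tau)\wedge\sigma_{i+1}(\tau)$. The trace of $q_i$ that contains $\sigma_i(\tau)$ is an interval with no other point of track $i$, so it is a single point. The same holds for $\sigma_{i+1}(\tau)$. Hence the two points lie on different pieces $e,e'$, and $q_i\in K_{ee'}$. After a further restriction, each $q_i$ stays in one family. Its two traces vary with $\tau$, so they are moving. We thus obtain chains of one type for a whole interval of values of $x_1$.

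The affine functions above are compositions of $O(L)$ maps from a fixed finite set. For a fixed type, being a chain is therefore a Boolean combination of linear inequalities in $x_1$ with $O(L)$-bit coefficients. It holds between two consecutive roots of these inequalities, and their midpoint has $O(L)$ bits. The encoding consists of this midpoint and the type. To verify it, recompute $x_i$, $x_r$ and $q_i$ separately for each pair $(i,r)$. □

## 4. An algorithm for finite width

In this section $w(F)<\infty$, so $\dim F\le1$ and $\dim K\le1$. All implicit constants depend only on $F$. A set of reals is *simple* if it is a union of $O(1)$ intervals, where points count as intervals.

We show that every finite set $S\subset\Omega$ admits a sweep of the front during which only $O(1)$ points of $S$ have to be remembered. The sweep depends on $S$, so the algorithm searches for the sweep and the cover together.

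### 4.1. Cells

Fix $\theta\in(0,1)$ close to $1$. The members of a family with $\theta^{j+1}<\tau\le\theta^j$ form its *block of level $j$*, for $j\ge0$. The *anchor* of a nonempty nonmoving trace in this block is $\mu(\theta^j)$.

The anchor belongs to the trace throughout the block. Indeed, either the trace is a constant point, or its length is at least a constant times $\theta^j$ while its endpoints move by $O((1-\theta)\theta^j)$. The *representatives* of a member are its moving traces and the anchors of its block. Thus each nonempty trace contains one representative.

Fix a finite set $S\subset\Omega$. We use the following notions.

- The *cells* are the points of $S$ and the components of $\Omega\setminus S$. Two cells are *consecutive* if they follow each other on a piece.
- A *hub* is a cell that contains an anchor. A point is *free* if it lies in no hub.
- A member is *blocked* if one of its nonmoving traces meets $S$.
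- Two representatives of a member are *joined*, except when both are moving traces and the member is blocked.
- Two cells are *adjacent* if they are consecutive or contain joined points.

In each block, the parameters of the unblocked members form a simple set. This is because a nonmoving trace meets $S$ exactly when it contains one of the points of $S$ nearest to its anchor on the left or on the right.

Two joined free points are said to be *linked*. They are necessarily moving traces of an unblocked member. The connected components of the free points under links are called *classes*.

**Proposition 4.1.** *Every class has at most $N=O(1)$ points.*

*Proof.* A moving trace passes through a given point at most once, so each point has $O(1)$ links. It suffices to bound the length of an induced path $x_1,\dots,x_L$ of links.

Let $q_i$ be an unblocked member that links $x_i$ and $x_{i+1}$. Its nonempty nonmoving traces avoid $S$ and contain anchors, so they lie inside hubs. If another point $x_r$ covered $q_i$, it would therefore be a moving trace of $q_i$. It would then be linked to both $x_i$ and $x_{i+1}$, which is impossible in an induced path. Hence the path is a chain, and $L\le\max(1,w(F))$ by Proposition 3.3. □

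### 4.2. Ordering the cells

The number of hubs is not bounded, since anchors accumulate as $\tau\to0$. The next statement arranges them by scale.

**Proposition 4.2.** *There are $O(1)$ hubs, called exceptional, constants $\gamma\ge1$ and $j_0$, and a function $g:\Omega\to\mathbb R_{\ge0}$ such that:*

1. *$\Omega$ splits into $O(1)$ intervals on each of which $g$ is affine and injective;*
2. *if $x$ is a representative in a block of level $j\ge j_0$ and lies outside the exceptional hubs, then $g(x)=\Theta(\theta^j)$;*
3. *if $x,x'$ are joined and lie outside the exceptional hubs, then $g(x)\le\gamma g(x')$.*

*Proof.* Let $\Sigma$ consist of the endpoints of the pieces and all limits $\mu(0)$. Let $\rho(x)$ be the distance from $x\in\mathbb R$ to $\Sigma$. Let $\Phi$ be the finite set of affine bijections $\mu'\circ\mu^{-1}$ of $\mathbb R$, where $\mu,\mu'$ are moving traces of one family. There are constants $\eta,\gamma_0>0$ such that

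$$\rho(x)\le\eta\quad\Longrightarrow\quad\rho(\varphi(x))\ge\rho(x)/\gamma_0\tag{1}$$

for every composition $\varphi$ of at most $N+1$ maps of $\Phi$. To see this, let $x$ be close to $z\in\Sigma$. If $\varphi(z)\in\Sigma$, then $\rho(\varphi(x))$ is a fixed positive multiple of $\rho(x)$. Otherwise, it is bounded away from zero.

Let $Z=\{x\in\Omega:\rho(x)\le\eta\}$. Choose $j_0$ so that $\rho(\mu(\tau))=|\mu(\tau)-\mu(0)|\le\eta$ for all midpoints $\mu$ and all $\tau\le\theta^{j_0}$. Call the $O(1)$ blocks of level below $j_0$ *shallow*. All representatives of the other blocks lie in $Z$.

A hub is exceptional if it contains a point of $\Sigma$, an anchor of a shallow block or a point outside $Z$. A hub that is only of the third kind has an anchor in $Z$, so it contains a boundary point of $Z$. Hence there are $O(1)$ exceptional hubs, and the set $W$ of free points outside $Z$ is simple.

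Put $g=\rho$ outside $W$. For $x\in W$, consider all sequences $x=x_0,\dots,x_r$, $r\ge0$, in which $x_0,\dots,x_{r-1}\in W$ and any two successive points are moving traces of an unblocked member. Let $g(x)$ be the minimum of $\rho(x_r)$ over these sequences.

By Proposition 4.1, we may take $r\le N$. Each member used has a representative outside $Z$, so its block is shallow. Therefore, on $W$, the function $g$ is the minimum of $O(1)$ functions $\rho\circ\varphi$, each defined on a simple set. All their slopes are nonzero, which proves property 1.

Property 2 follows from the choice of $j_0$, since a constant midpoint gives an anchor in $\Sigma$, whose hub is exceptional. It implies property 3 for blocks that are not shallow.

In a shallow block, the points $x,x'$ of property 3 are moving traces of an unblocked member, and each lies in $Z$ or in $W$. If both lie in $Z$, apply (1). If both lie in $W$, then $g(x)=g(x')$. If $x\in W$ and $x'\in Z$, then $g(x)\le\rho(x')=g(x')$. In this last case, we also have $g(x)=\rho(\varphi(x'))$ for a composition $\varphi$ of at most $N+1$ maps, so $g(x)\ge g(x')/\gamma_0$ by (1). □

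**Proposition 4.3.** *There is a constant $\kappa$, independent of $S$, and an ordering $c_1,c_2,\dots$ of the cells such that, for every $j$, at most $\kappa$ cells after $c_j$ are adjacent to one of $c_1,\dots,c_j$.*

*Proof.* For a free point $x$, let $h(x)$ be the minimum of $g$ over its class. For other points, let $h(x)=g(x)$. Then $\gamma^{-N}g\le h\le g$. Fix $r\ge0$, let $P$ be either $\{h<r\}$ or $\{h\le r\}$, and consider the simple set

$$V=\{x\in\Omega:\gamma^{-N-1}r\le g(x)\le\gamma^{N+1}r\}.$$

By property 2, only $O(1)$ blocks have a representative in $V$ outside the exceptional hubs. A nonexceptional hub that meets $V$ either contains a boundary point of $V$ or lies in $V$ together with its anchors. Hence only $O(1)$ hubs meet $V$.

We claim that $P$ is simple. Let $P_0$ be the corresponding sublevel set of $g$, which is simple. The set $P$ is obtained from $P_0$ by adding the classes that meet both $P_0$ and its complement, and these classes lie in $V$. The free points of $V$ form a simple set. The links among them come from $O(1)$ blocks, so they are given by $O(1)$ affine maps with simple domains. Applying these maps to $P_0\cap V$ at most $N$ times yields a simple set, which proves the claim.

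We now assign an interval $J(c)$ to each cell $c$. For an exceptional hub, let $J(c)=\mathbb R$. Otherwise, let $X_c$ be the union of $c$ and the cells consecutive to it. If $c$ is a hub, add to $X_c$ all points outside the exceptional hubs that are joined to a point of $c$. Let $J(c)$ be the convex hull of $h(X_c)$. Since linked points have the same value of $h$, adjacent cells receive intersecting intervals.

Suppose that $c$ is not exceptional and $r\in J(c)$. The set $\{h=r\}$ has $O(1)$ points, by property 1 and Proposition 4.1. Apart from $O(1)$ cells, we may thus assume that $h$ is not identically $r$ on $X_c$. Then $X_c$ meets both $P$ and its complement, for one of the two choices of $P$. We distinguish two cases.

i) The interval formed by $c$ and its consecutive cells contains a boundary point of $P$. This happens for $O(1)$ cells.

ii) That interval lies on one side of $P$. Then $c$ is a hub that contains one of two joined points $x\in P$, $x'\notin P$, both outside the exceptional hubs. We have $g(x)\le\gamma^Nr$ and $g(x')\ge r$, so both points lie in $V$ by property 3. Again, there are $O(1)$ such cells.

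Hence every real number lies in at most $\kappa=O(1)$ intervals. We finish with the usual passage from pathwidth to vertex separation [8]. Sort the cells by the right ends of their intervals, with open ends first in a tie. If a cell after $c_j$ is adjacent to one of $c_1,\dots,c_j$, its interval contains a nonempty final part of $J(c_j)$. All these intervals share a point, so there are at most $\kappa$ of them. □

### 4.3. The covering problem

Let $\Gamma(c)$ be the set of points of $S$ that are equal or consecutive to $c$ or to a cell adjacent to $c$.

**Proposition 4.4.** *If $q_0\in\mathbb R^d$ is covered by a point of a cell $c$ and by a point of $S$, then it is covered by a point of $\Gamma(c)$.*

*Proof.* Traces are intervals. Hence, if a trace of $q_0$ meets both a cell $c'$ and $S$, it contains a point of $S$ equal or consecutive to $c'$. It suffices to find such a cell $c'$ equal or adjacent to $c$.

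Let $u\in c$ cover $q_0$, and let $e$ be its piece. If the trace of $q_0$ on $e$ meets $S$, take $c'=c$. Otherwise, this trace lies in $c$, and some $s\in S$ on a piece $e'\ne e$ covers $q_0$. Choose a member $q\in K_{ee'}$ with $q\succeq u\wedge s$. Its traces are contained in those of $q_0$ and are nonempty on $e$ and $e'$. In particular, its representative on $e$ lies in $c$.

If $q$ is unblocked, let $e''=e'$. Otherwise, let $e''$ be a piece on which a nonmoving trace of $q$ meets $S$. In both cases, the representatives on $e$ and $e''$ are joined, and the trace of $q_0$ on $e''$ meets $S$. Take as $c'$ the cell of the representative on $e''$. □

**Proposition 4.5.** *If $w(F)<\infty$, the covering problem is solvable in polynomial time.*

*Proof.* We may assume that no row is empty. Order $A$ as a subset of $\Omega$. Let $\kappa'=3\kappa+t+1$, where $t$ is the number of pieces. A *state* is a pair $(R,X)$ of subsets of $A$, where $R$ is a union of at most $\kappa'$ runs of consecutive points and $|X|\le\kappa'$.

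For $R'\supseteq R$ and $X\subseteq Y\subseteq A$ with $|Y|\le\kappa'$, create an arc of cost $|Y\setminus X|$ from state $(R,X)$ to state $(R',Y\setminus R')$ whenever

$$\text{every row that meets $R'$ but not $R$ meets $Y$.}\tag{2}$$

This digraph has polynomial size. We show that the cost of a cheapest path from $(\emptyset,\emptyset)$ to $(A,\emptyset)$ is the minimum size of a cover.

Along any such path, the union of the sets $Y$ is a cover by (2). Each of its points is paid for when it first appears, so its size is at most the cost.

Conversely, let $S\subseteq A$ be a cover, and order its cells as in Proposition 4.3. Define

$$R_j=A\cap\bigcup_{i\le j}c_i,\qquad \Gamma_j=\bigcup_{i\le j}\Gamma(c_i),\qquad X_j=\Gamma_j\setminus R_j,\qquad Y_j=\Gamma_j\setminus R_{j-1}.$$

The set $R_j$ has at most $2\kappa+t$ runs. Each point of $X_j$ is equal or consecutive to one of the at most $\kappa$ later cells adjacent to $c_1,\dots,c_j$. Hence $|X_j|\le3\kappa$ and $|Y_j|\le3\kappa+1$.

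A row that meets $R_j$ but not $R_{j-1}$ meets $c_j$. By Proposition 4.4, it contains a point of $\Gamma(c_j)$, which must lie in $Y_j$. Thus the states $(R_j,X_j)$ form a path. Since $Y_j\setminus X_{j-1}\subseteq\Gamma_j\setminus\Gamma_{j-1}$, its cost is at most $|S|$. □

A cover with fewer than $k$ points can be completed arbitrarily. This proves the first statement of Theorem 2.1.

## 5. Hardness for infinite width

### 5.1. Rectangles

Draw the tracks of a band as horizontal lines, from top to bottom. A *rectangle* is a set $\bigcup_{i\in I}\sigma_i([\tau,\tau'])$, where $I$ consists of one index or of two consecutive indices.

**Proposition 5.1.** *In a tidy band, every rectangle is exactly the set of points of the tracks that cover the meet $q$ of its corners.*

*Proof.* The points of the rectangle cover $q$ by convexity. Let $q_0=\bigwedge_{i\in I}\sigma_i(1/2)$. On the tracks, $q_0$ is covered only by the points $\sigma_i(1/2)$, $i\in I$. This follows from nondominance if $|I|=1$, and from the band property otherwise.

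For $r\notin I$, some objective satisfies $\sigma_r^\ell(1/2)<q_0^\ell$. By tidiness, the range of $\sigma_r^\ell$ lies below the ranges of all $\sigma_i^\ell$, $i\in I$. Hence no point of track $r$ covers $q$.

For $i\in I$, consider the objectives with $\sigma_i^\ell(1/2)=q_0^\ell$. One of them strictly increases along $\sigma_i$ and one strictly decreases, since otherwise a nearby point would cover $q_0$. By tidiness, $q^\ell=\min(\sigma_i^\ell(\tau),\sigma_i^\ell(\tau'))$ for both. They exclude all parameters outside $[\tau,\tau']$. □

### 5.2. Register programs

A *program* has $G$ registers $x_1,\dots,x_G$ with values in $\{0,\dots,D-1\}$, initially arbitrary. It is a sequence of instructions of two kinds. A *guess* assigns an arbitrary value to a given register. A *test* specifies sets $T_1,\dots,T_G$, and is passed if $x_j\in T_j$ for some $j$. The program is *satisfiable* if some run passes all tests.

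The following construction uses the known scheme of monotone wires crossed by clause gadgets [9]; see also the counter machines in [10].

**Proposition 5.2.** *Given a rational tidy band of width $6G$, the satisfiability of a program with $G$ registers and $M$ instructions reduces to one instance of the covering problem. The instance has $O(GD^2(M+G))$ points and rows, and is computed in time polynomial in this number and in the encoding length of the band.*

*Proof.* A *leaky* run is a run in which registers may also decrease between tests. We first make leaks useless.

Give each register $x$ a companion $\bar x$ that is guessed whenever $x$ is. At the start and after each guess of the pair, insert the tests "$x<a$ or $\bar x\le D-1-a$" for $a=0,\dots,D-1$. Before each such guess and at the end, insert the tests "$x>a$ or $\bar x\ge D-1-a$". The two groups express $x+\bar x\le D-1$ and $x+\bar x\ge D-1$, respectively.

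Under leaks, a passed test of the first group remains true, and a passed test of the second group was already true earlier. Between the groups, we therefore have $x+\bar x=D-1$, and both values are constant. Hence the new program has a successful leaky run if and only if the original program is satisfiable. It has $G'=2G$ registers and $O(D(M+G))$ tests.

Register $j$ receives an *upper* track $3j-2$, a *lower* track $3j-1$ and a *control* track $3j$. The tests occupy disjoint parameter intervals from left to right, each divided into $G'+2$ columns. For each test and each register $j$, we place the following points in $A$.

- A *slot* $U_j$ in column $j$. It has $D$ positions, representing the values $0,\dots,D-1$ from left to right. Each position has a point on the upper track and one on the lower track.
- A similar slot $V_j$ in column $j+2$, whose lower track has points only for the values in $T_j$.
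- Four points $y_j^0,y_j^1,z_j^1,z_j^0$, in this order, on the control track. They lie in columns $j$, $j+1$, $j+1$ and $j+2$.

The rows are the following.

1. Each slot, each pair $\{y_j^0,y_j^1\}$ and each pair $\{z_j^1,z_j^0\}$.
2. For two successive slots of a register with no guess of that register between them, and for $0<a<D$: the points of value at least $a$ in the first slot together with those of value less than $a$ in the second.
3. The lower points of $U_j$ together with $y_j^0$; and the lower points of $V_j$ together with $z_j^0$.
4. For $0\le j\le G'$: the upper points of $U_{j+1}$ together with $y_j^1$ and $z_j^1$, omitting objects that do not exist.

Each row is the intersection of $A$ with a rectangle, so Proposition 5.1 provides the corresponding point of $Q$. Let $k$ be the number of rows of type 1. These rows partition $A$, so a cover of size $k$ takes exactly one point from each.

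The rows of type 2 say exactly that values do not increase between guesses. Thus the values chosen in the slots $V_j$ form a leaky run. Suppose that this run fails a test. In that test, every $V_j$ uses an upper point, so every $z_j^0$ is chosen. The first row of type 4 forces $U_1$ to use an upper point. Whenever $U_j$ uses an upper point, $y_j^0$ is chosen, and then $U_{j+1}$ must also use an upper point. Finally, the row $\{y_{G'}^1,z_{G'}^1\}$ is missed, a contradiction.

Conversely, take a successful leaky run. In each test, give both slots of each register its current value, and fix $j^*$ with $x_{j^*}\in T_{j^*}$. Choose the upper point of $U_j$ and $y_j^0$ for $j\le j^*$, and the lower point and $y_j^1$ for $j>j^*$. Choose the lower point of $V_j$ and $z_j^1$ for $j=j^*$, and the upper point and $z_j^0$ otherwise. These $k$ points meet every row. □

### 5.3. Constructing the bands

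A CNF formula with $\nu$ variables is a program with $G=\nu$ and $D=2$. It remains to find a band of width $6\nu$ efficiently, knowing only that one exists. We do so by using each band to search for a wider one.

**Proposition 5.3.** *If $w(F)=\infty$, then a tidy band of width $L$ can be computed in time polynomial in $L$ with an oracle for $\mathrm{SS}(F)$.*

*Proof.* In the cases of Propositions 3.1 and 3.2, no oracle is needed. In the remaining case, we start from a fixed rational tidy band of width 12 and pass repeatedly from width $L$ to width $L+1$.

By Proposition 3.3, some chain of length $L+1$ has an encoding of $O(L)$ bits. Moreover, a fixed nondeterministic one-tape machine decides, in polynomial time and $O(L)$ space, whether a given string is a prefix of such an encoding.

We simulate this machine by a program. Cut its tape into $\lfloor L/12\rfloor$ parts of bounded length. One register stores the contents of one part and, if the head is there, its position, the state and the next transition. Thus $D=O(1)$. Two banks of registers hold successive configurations, which requires at most $L/6$ registers.

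For each step, the program guesses one bank anew. It then checks each new part against the corresponding old part and its two neighbors, excluding each inconsistent combination of four values by one test. Further tests enforce the initial configuration and final acceptance.

This program has polynomial length. By Proposition 5.2, one oracle call on the current band decides its satisfiability. With $O(L)$ calls we find an encoding bit by bit, and convert it into a tidy band of width $L+1$. Each band is computed from its own encoding, so the sizes of the numbers do not accumulate. □

Propositions 5.2 and 5.3 complete the proof of Theorem 2.1.

### 5.4. Discussion

When wide bands can be computed without an oracle, as in Proposition 3.1, the reduction to the covering problem is many-one.

A finite width also bounds the exponent from below. Let $G=\lfloor w(F)/6\rfloor\ge1$, and distribute the variables of a CNF formula over $G$ registers with $D=2^{\lceil\nu/G\rceil}$. Each clause is one test. Proposition 5.2 gives an instance of length $2^{2\nu/G}$ times a polynomial in the size of the formula. Therefore, under the Strong Exponential Time Hypothesis [11], no polynomial algorithm for $\mathrm{SS}(F)$ has an exponent smaller than $G/2$ in the input length.

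## 6. Examples and extensions

A *tripod* is a union of three rational segments $\{p+\tau v_i:0\le\tau\le1\}\subset\mathbb R^3_{>0}$, $i=1,2,3$, called *legs*. We require that coordinate $i$ of $v_i$ is negative and that its other two coordinates are positive. These signs make every tripod a front. With superscripts denoting coordinates, let

$$\lambda=\frac{v_1^3}{v_2^3}\cdot\frac{v_2^1}{v_3^1}\cdot\frac{v_3^2}{v_1^2}.$$

**Proposition 6.1.** *For a tripod $F$, problem $\mathrm{SS}(F)$ is polynomial if $\lambda=1$ and NP-hard otherwise.*

*Proof.* Let $\{i,j,\ell\}=\{1,2,3\}$ and $\tau,\tau'>0$. Relative to $p$, the meet of $p+\tau v_i$ and $p+\tau'v_j$ has the values $\tau v_i^i$, $\tau'v_j^j$ and $\min(\tau v_i^\ell,\tau'v_j^\ell)$ in objectives $i$, $j$ and $\ell$. The last value is positive, so no point of leg $\ell$ covers the meet. The meet is covered only by the two given points if and only if $\tau v_i^\ell=\tau'v_j^\ell$. In that case, call the two points *partners*.

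In a band, the points $\sigma_i(1/2)$ are distinct, and successive ones are partners. Conversely, by (a) and (b), any such sequence in the interiors of the legs gives a band.

A point has at most one partner on each other leg. Hence such a sequence visits the legs cyclically, and a full turn multiplies $\tau$ by $\lambda$ or $1/\lambda$, according to its direction. If $\lambda=1$, a full turn returns to its starting point, so $w(F)=3$. Otherwise, start near $p$ and turn in the contracting direction. The sequence spirals toward $p$ without repetition, so $w(F)=\infty$. □

The counterexample to C1P in [1, Proposition 5.1] uses the points $(1,3,2)$, $(3,1,2)$ and $(2,2,1)$. Joining them to a rational point $p\in(1,2)^3$ gives a tripod with

$$\lambda=\frac{3-p^1}{2-p^1}\cdot\frac{2-p^2}{3-p^2}.$$

C1P fails on all these fronts, yet the problem is polynomial when $p^1=p^2$ and NP-hard when $p^1\ne p^2$. The proof also shows that restricting the legs of a hard tripod to $\tau\ge\delta$, for any rational $\delta\in(0,1)$, makes the width finite. This width tends to infinity as $\delta\to0$.

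As another example, suppose that objectives $3,\dots,d$ take finitely many values on $F$. They are then constant on every track. The increasing and decreasing objectives in the proof of Proposition 5.1 must therefore be objectives 1 and 2, so all points $\sigma_i(1/2)$ of a band agree in both. Hence $w(F)$ is at most the number of combinations of values of the other objectives. Table 1 collects these cases.

| Front | Width | $\mathrm{SS}(F)$ |
|---|---|---|
| Two objectives [1, 2] | at most 1 | polynomial |
| All but two objectives take finitely many values | finite | polynomial |
| Tripod with $\lambda=1$ | 3 | polynomial |
| Tripod with $\lambda\ne1$, restricted to $\tau\ge\delta$ | finite | polynomial |
| Tripod with $\lambda\ne1$ | infinite | NP-hard |
| $\dim F\ge2$ | infinite | NP-hard |

Table 1: Complexity of the selection on some fixed fronts

Theorem 2.1 also holds for the additive ϵ-indicator, which leads to the same covering problem. The hardness proof uses the freedom to choose $B$, so it does not classify the special case $B=A$. We also leave open the classification of curved fronts, and whether the finiteness of $w(F)$ can be decided from a description of $F$.
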